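# Groups-Decomposition Inequalities Bounded by the Joint Information Encode All Balanced Information Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** A causal structure with hidden variables limits how much of the information about a target can be repeated across groups of observable variables. Groups-decomposition inequalities express this limit by bounding a weighted sum of the information in each group, with weights obtained by counting intersections. We ask how far such rules can be improved when the upper bound is the joint information in the observed groups and the variables have finite alphabets of arbitrary size. For a family of graphs we determine all valid weights: they are exactly the weights of a relative entropy inequality read from the graph. In one subfamily, they coincide with the linear bounds on index codes. In another, every balanced linear information inequality with integer coefficients becomes the statement that an average group carries at most half of the joint information. As a consequence, there is a fixed graph with 30 groups for which no finite list of these inequalities implies all the valid ones. Combining our construction with known undecidability results for entropy functions, we show that no algorithm decides whether a given inequality is valid, or whether a given distribution fulfills all valid inequalities for given groups. These results depend on the choice of upper bound: on the same graphs, the weights valid with the entropy of the target always form the unit cube.

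**Keywords:** causal structures; hidden variables; groups-decomposition inequalities; non-Shannon inequalities; index coding; undecidability

**MSC:** 62H22; 62D20; 94A15; 94A17

## 1. Introduction

A hypothesized causal structure can be rejected when data violate a constraint that it enforces [1,2]. Conditional independencies are the most familiar constraints. When some variables are hidden, the structure may also enforce inequalities. Entropic inequalities are convenient for this purpose because their form does not depend on the alphabets of the variables.

One way to obtain them is to project the Shannon cone onto the observable variables [3], possibly after adding non-Shannon inequalities [4]. Another is to read them directly from the graph. Following this second approach, Steudel and Ay [5] derived inequalities of the form

$$\sum_{j=1}^n w_j\, I(Y;\mathbf A_j)\;\le\; I(Y;\mathbf A_{[n]}), \tag{1}$$

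where $Y$ is a target, the $\mathbf A_j$ are groups of variables, and $\mathbf A_{[n]}$ is their union. Chicharro and Nguyen [6] developed these *groups-decomposition inequalities* further, with conditioning sets, weaker independence requirements, and data processing inequalities for unique information. Chicharro [7] later introduced entropic inequalities with more general minimum information terms.

In [5,6], the derivation often adds hidden variables to the collection on the right of (1). A testable inequality is then recovered by passing to the larger bound $H(Y)$. This discards much of the constraint when the groups explain only a small part of the target. Theorem 2 of [6] sometimes avoids the loss by deleting variables from the collection, which suggests looking for a rule that gives all valid weights in (1) for observable groups. The Discussion of [6] also asks for minimal sets of inequalities and for their relation to the projection method.

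In this work, we show that no complete rule exists, and we identify what takes its place. All variables have finite alphabets, with no bound on their size. We first give a sufficient condition for (1) in terms of relative entropies. We then construct graphs for which the condition is also necessary. For suitable graphs in this family, the valid weights describe the capacity region of an arbitrary index coding problem, or the cone of all balanced information inequalities. We deduce that a single graph can need infinitely many inequalities of the form (1), and that their validity is undecidable.

The underlying hardness results for entropy functions are due to others [8–11], and a transfer of this kind is known for network coding [12]. For *arbitrary* entropic inequalities, the transfer to causal structures is immediate, since a common hidden parent allows any distribution. Our contribution is the transfer to the narrow form (1). This form has one target and nonnegative weights, and without causal constraints it is valid exactly when $\sum_j w_j\le1$. All the complexity therefore has to be produced by the graph.

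Section 2 collects the earlier results that we use. Sections 3.1 and 3.2 establish the characterization of valid weights. Section 3.3 treats index coding, and Section 3.4 treats information inequalities and their consequences. Section 4 discusses the scope of the results. The longer proofs are in Appendices A–C.

## 2. Previous Work on Groups-Decomposition and Information Inequalities Relevant for Our Derivations

Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and $D(\cdot\|\cdot)$ denotes relative entropy.

### 2.1. Two Properties of Mutual Information

The first property below appears in [5,6]. The second is a standard device in the study of hypercontractivity [13].

**Lemma 1.** *(i) (Conditioning on independent variables): If $\mathbf A\perp\mathbf C\,|\,\mathbf B$, then $I(Y;\mathbf A|\mathbf B)\le I(Y;\mathbf A|\mathbf B,\mathbf C)$.*

*(ii) (Rare targets): Let $Y$ be binary with $\Pr(Y=1)=\delta$. Let $\mathbf A$ have distribution $p$, and distribution $q$ given $Y=1$, with $p$ and $q$ not depending on $\delta$. Then $I(Y;\mathbf A)=\delta D(q\|p)+O(\delta^2)$ as $\delta\to0$.*

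**Proof.** For (i), $I(Y;\mathbf A|\mathbf B)\le I(Y,\mathbf C;\mathbf A|\mathbf B)=I(Y;\mathbf A|\mathbf B,\mathbf C)$. For (ii), the distribution of $\mathbf A$ given $Y=0$ is $p^0=p+\frac{\delta}{1-\delta}(p-q)$, and $I(Y;\mathbf A)=\delta D(q\|p)+(1-\delta)D(p^0\|p)$. Bounding $D(p^0\|p)$ by the $\chi^2$ divergence shows that it is $O(\delta^2)$. □

### 2.2. Inequalities from Intersections of Ancestral Sets

Consider a directed acyclic graph (DAG) $G$ with an observable target and observable groups. We call $w\in\mathbb R^n_{\ge0}$, and the corresponding inequality, **valid** if (1) holds for every distribution that factorizes according to $G$. The set of valid weights is $\mathcal W(G)$.

Let $d_j$ be the largest number of groups that have a common ancestor, among sets of groups that include $\mathbf A_j$. Steudel and Ay [5] (Theorem 7) obtain the weights $1/d_j$, with all ancestors of the groups in the upper bound. They obtain (1) itself when $Y$ is a leaf that depends on the system only through the groups. Chicharro and Nguyen [6] (Theorem 2) allow a conditioning set and the deletion of descendants of one chosen node from the upper bound.

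### 2.3. Linear Information Inequalities

An inequality $\sum_{T\subseteq[m]}c_TH(X_T)\ge0$ is *valid* if it holds for all $X_1,\dots,X_m$ with finite alphabets. Put $\sigma_k=\sum_{T\ni k}c_T$. The inequality is *balanced* if every $\sigma_k$ is zero. A set function is *almost entropic* if it is a limit of functions $T\mapsto H(X_T)$. These functions form a closed convex cone [14].

**Theorem 1.** *(Known results on information inequalities):*

*(i) (Chan [15].) An inequality is valid if and only if all $\sigma_k\ge0$ and the balanced inequality $\sum_Tc_TH(X_T)-\sum_k\sigma_kH(X_k|X_{[m]\setminus k})\ge0$ is valid.*

*(ii) (Matúš [8].) For $m=4$, the cone of valid inequalities is not polyhedral.*

*(iii) (Yashfe [9].) It is undecidable, given $m$ and an integer-valued function on the subsets of $[m]$, whether that function is almost entropic.*

*(iv) (Recent preprints [10,11].) It is undecidable, given $m$ and integer coefficients $c_T$, whether the inequality is valid.*

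Part (iv) is used only in Corollary 2(i).

## 3. Results

### 3.1. Inequalities from Admissible Weights

Proposition 3 of [6] splits each group in two, so that one part can be conditioned on when treating the other. We use a related split, in which the first part is independent of the target. Hidden variables then reach a group in two ways: as side information through the first part, or directly through the second.

A **pattern** on a finite set $\Omega$ is a list $\mathcal S=(S_j,O_j)_{j=1}^n$ of pairs of subsets of $\Omega$ with $S_j\cap O_j=\varnothing$. Let $\mu$ be a distribution of variables $(X_k)_{k\in\Omega}$, and let $\pi=\prod_k\pi_k$ be a product distribution whose support contains that of $\mu$. Their **divergence function** is

$$h(S)=D(\mu_S\|\pi_S)=\sum_{k\in S}a_k-H_\mu(X_S),\qquad a_k=-\mathbb E_\mu\log\pi_k(X_k). \tag{2}$$

Write $h(O|S)=h(S\cup O)-h(S)$. Weights $w\in\mathbb R^n_{\ge0}$ are **admissible** for $\mathcal S$ if

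$$\sum_{j=1}^nw_j\,h(O_j|S_j)\le h(\Omega)\quad\text{for every divergence function }h. \tag{3}$$

**Lemma 2.** *(Extending a pattern): Let $w$ be admissible for $\mathcal S$.*

*(i) If $O_j\neq\varnothing$, then $w_j\le1$.*

*(ii) The weights remain admissible when a new element is added to $\Omega$ and to every $S_j$.*

*(iii) They remain admissible when a new element is added to $\Omega$ and to the sets $O_j$ with $j\in J$, provided that $\sum_{j\in J}w_j\le1$.*

*(iv) They remain admissible when an element is deleted from $\Omega$ and from all sets of the pattern.*

**Proposition 1.** *(Decomposition of the information in the observed groups): Let the possibly hidden variables $(U_k)_{k\in\Omega}$ be mutually independent given $\mathbf Z$. Suppose that each group splits as $\mathbf A_j=\{\mathbf B_j,\mathbf V_j\}$, where*

- *$\mathbf B_j$ is a function of $(U_{S_j},\mathbf Z)$, and $Y\perp\mathbf B_j\,|\,\mathbf Z$;*
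- *$\mathbf V_j$ is a function of $(\mathbf B_j,U_{O_j},\mathbf Z)$.*

*If $w$ is admissible for $\mathcal S$, then*

$$\sum_{j=1}^nw_j\,I(Y;\mathbf A_j|\mathbf Z)\le I(Y;\mathbf A_{[n]}|\mathbf Z).$$

**Proof.** Lemma 2 and Proposition 1 are proved in Appendix A. □

The upper bound contains no hidden variables, even if $Y$ depends on them directly. They are removed by resampling the target given the groups, which is an instance of the copy construction of [14].

Suppose that all $\mathbf B_j$ and $S_j$ are empty. Repeated use of Lemma 2(iii) then gives all weights with $\sum_{j:k\in O_j}w_j\le1$ for every $k$, which include the weights $1/d_j$. This special case is known: it is the information form of Finner's inequality [16], combined with data processing (see also [17]).

### 3.2. Causal Structures for Which Only Admissible Weights Are Valid

Given a pattern $\mathcal S$ on a set $\Omega$ not containing $0$, define the DAG $G(\mathcal S)$ as follows.

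| Node | Status | Parents |
|---|---|---|
| $U_0$; $U_k$ for $k\in\Omega$; $L_1,\dots,L_n$ | hidden | none |
| $B_j$, $j\in[n]$ | observable | $U_0$ and $U_k$ for $k\in S_j$ |
| $V_j$, $j\in[n]$ | observable | $B_j$, $L_j$, and $U_k$ for $k\in O_j$ |
| $Y$ | observable | $L_1,\dots,L_n$ |

The target is $Y$ and the groups are $\mathbf A_j=\{B_j,V_j\}$. The only arrows between observable variables are $B_j\to V_j$.

Two existing arguments apply to these graphs, and neither depends on the pattern. First, $U_0$ is an ancestor of every group, so $d_j=n$. The resulting weights $1/n$ are valid for any distribution.

Second, $Y\perp\mathbf A_j|L_j$ and the $L_j$ are independent. As in Proposition 4 of [6], this gives

$$\sum_{j=1}^nI(Y;\mathbf A_j)\le\sum_{j=1}^nI(Y;L_j)\le H(Y). \tag{4}$$

The choice $Y=V_j=L_j$ shows that no weight can exceed one. Hence, with the upper bound $H(Y)$, the valid weights always form the cube $[0,1]^n$. With the joint information as upper bound, the answer is different.

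**Theorem 2.** *(Exact weights): If every $O_j$ is nonempty, then $\mathcal W(G(\mathcal S))$ is exactly the set of weights admissible for $\mathcal S$. For any other nonnegative weights, (1) is violated by a model in which $Y,V_1,\dots,V_n$ are binary.*

**Proof.** The proof is given in Appendix B. □

Sufficiency follows from Proposition 1. The difficulty lies in necessity: a divergence function compares two distributions of the $U_k$, but the $U_k$ are independent of $Y$.

We use a decoy to overcome this. Fix a rare set $C$ of configurations of the $U_k$. The variables $B_j$ almost always report parts of a decoy configuration, drawn from $C$ and stored in $U_0$. Occasionally, they all report the true configuration instead. Each $V_j$ checks whether the report $B_j$, combined with the true values $U_{O_j}$, is consistent with $C$. The event $Y=1$ forces every check to pass.

To a single group, a passed check is a coincidence whose improbability is measured by $h(O_j|S_j)$. To the whole collection, all $n$ passed checks have one common explanation: the reports were true and the true configuration lay in $C$. Its improbability is measured by $h(\Omega)$.

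### 3.3. Sharp Coefficients from Index Coding

Take $\Omega=[n]$ and $O_j=\{j\}$. A zero-error *index code* [18] for side information $S_1,\dots,S_n$ consists of finite message sets $\mathcal M_j$ and a map $\phi:\prod_j\mathcal M_j\to[\Lambda]$, such that each message $x_j$ is determined by $\phi(x)$ and $x_{S_j}$.

**Proposition 2.** *(Valid weights are the bounds on index codes): For this pattern, $w\in\mathbb R^n_{\ge0}$ is valid for $G(\mathcal S)$ if and only if every index code satisfies*

$$\sum_jw_j\log|\mathcal M_j|\le\log\Lambda .$$

**Proof.** The proof is given in Appendix B. □

For example, take $n\ge2$ and $S_j=\{j+1\}$, with indices modulo $n$. Broadcasting $n-1$ consecutive differences of the messages is a code, so a common weight cannot exceed $(n-1)/n$. Conversely, expanding $h([n])$ in the order $k,k-1,k-2,\dots$ gives $h([n])\ge\sum_{j\ne k}h(j|j+1)$, because $h(j|S)$ increases with $S$. Averaging over $k$ shows that

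$$\frac{n-1}{n}\sum_{j=1}^nI(Y;\mathbf A_j)\le I(Y;\mathbf A_{[n]})$$

is valid and sharp. The coefficient is $n-1$ times the one obtained by counting ancestors, and for $n\ge3$ it is not the reciprocal of an integer.

At the other extreme, let $S_j=[n]\setminus j$. Broadcasting the sum of the messages shows that $\sum_jw_j\le1$ is necessary. Models with additive mechanisms do not reveal this restriction. Suppose that $V_j=f_j(B_j)+\varepsilon_j$, where $\varepsilon_j$ depends only on $U_j$, $L_j$, and local noise. Then $I(Y;\mathbf A_j)=I(Y;\varepsilon_j)$, and the $\varepsilon_j$ are independent functions of $\mathbf A_{[n]}$. Thus (1) holds with all weights equal to one. In particular, linear Gaussian models overestimate the sharp common weight of this graph by a factor of $n$.

### 3.4. Inequalities That Encode Information Inequalities

Let $d\ge4$, and let $P=(P_1,\dots,P_d)$ and $Q=(Q_1,\dots,Q_d)$ be lists of subsets of $[m]$. Repeated and empty sets are allowed. Form a *base pattern* on $[m]$ with $n=2d$ groups:

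$$\mathbf A_t^+:\ (S,O)=(\varnothing,Q_t),\qquad\qquad\mathbf A_t^-:\ (S,O)=(P_t,[m]\setminus P_t).$$

Then, for each pair of groups, add a new element to the sets $O$ of those two groups. Let $G_{P,Q}$ be the DAG of the extended pattern. The added elements give any two of the $V_j$ a common hidden parent, so that independence tests cannot separate them.

**Theorem 3.** *(Encoding of balanced information inequalities): Let $\alpha_1,\dots,\alpha_d\in[0,2]$ satisfy*

$$\sum_{t:\,k\in Q_t}\alpha_t=|\{t:k\in P_t\}|\quad\text{for every }k\in[m]. \tag{5}$$

*Then the groups-decomposition inequality*

$$\frac1d\sum_{t=1}^d\Big[\alpha_t\,I(Y;\mathbf A_t^+)+I(Y;\mathbf A_t^-)\Big]\le I(Y;\mathbf A_{[n]}) \tag{6}$$

*is valid for $G_{P,Q}$ if and only if the following information inequality is valid:*

$$\sum_{t=1}^dH(X_{P_t})\le\sum_{t=1}^d\alpha_t\,H(X_{Q_t}). \tag{7}$$

**Proof.** By Theorem 2, (6) is valid exactly when its weights are admissible for the extended pattern. Each weight is at most $2/d\le1/2$. By Lemma 2(iii) and (iv), this is therefore equivalent to admissibility for the base pattern, which reads

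$$\sum_t\alpha_th(Q_t)+\sum_t\big[h([m])-h(P_t)\big]\le d\,h([m]).$$

The terms $h([m])$ cancel. After substituting (2), the terms $a_k$ cancel by (5), and (7) remains. Every distribution $\mu$ occurs in some divergence function, since $\pi$ can be taken uniform. □

Any balanced inequality with integer coefficients has the form (7) with all $\alpha_t=1$. To see this, list its negative terms in $P$ and its positive terms in $Q$, with multiplicity, and pad the lists with empty sets. Inequality (6) then says that the average of $I(Y;\mathbf A_j)$ over the $2d$ groups is at most half of $I(Y;\mathbf A_{[n]})$.

For example, writing $H_T$ for $H(X_T)$, the Zhang–Yeung inequality [14] is

$$H_1+2H_3+2H_4+H_{12}+4H_{134}+H_{234}\le3H_{13}+3H_{14}+3H_{34}+H_{23}+H_{24}.$$

It gives a graph with 22 groups for which the common weight $1/11$ is valid. Testing (3) on $h(S)=\mathbb 1[1\in S]$ shows that this weight is sharp.

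Next, let $G_m$ denote $G_{P,Q}$ when both lists enumerate the nonempty subsets of $[m]$, with $m\ge3$. Taking $\alpha_T=1+c_T$, this one graph encodes every balanced inequality in $m$ variables, once it is scaled so that $|c_T|\le1$.

**Corollary 1.** *(No finite list is complete): For the graph $G_4$, which has 30 groups, $\mathcal W(G_4)$ is not a polyhedron. Moreover, given any finite list of valid inequalities (1) for these groups, some distribution of the observable variables violates another valid inequality (1), while fulfilling*

- *every inequality in the list;*
- *the entropy bound $\sum_jI(Y;\mathbf A_j)\le H(Y)$;*
- *every conditional independence among observable variables that follows from d-separation.*

**Corollary 2.** *(No algorithm is complete): The following problems are undecidable.*

*(i) Given a DAG with hidden variables, a target, and $2d$ observable groups, decide whether (1) is valid with all $w_j=1/d$.*

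*(ii) Given a DAG with hidden variables, a target, observable groups, and a rational probability table for the observable variables, decide whether the table fulfills all valid inequalities (1) for those groups. This remains undecidable for tables that fulfill the entropy bound and the independencies in Corollary 1.*

**Proof.** Both corollaries are proved in Appendix C. □

## 4. Discussion

We have determined the valid weights of groups-decomposition inequalities on a family of causal structures, with the joint information in the observed groups as upper bound. Proposition 1 supplies inequalities that counting ancestors misses. Theorem 2 shows that, for each pattern with nonempty sets $O_j$, its condition on the weights cannot be weakened.

The corollaries limit the program proposed in [6]. A finite minimal set of inequalities need not exist, even for one graph with fixed groups. No computable graphical criterion recognizes exactly the valid weights. These conclusions extend to any framework that contains (1), including one with conditioning sets and unique information terms, as far as its ability to derive all inequalities (1) is concerned.

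The results also clarify the relation with the projection method [3,4]. Fix any finite system of linear constraints on the entropies of the variables of $G_4$ and of finitely many auxiliary variables. Such a system may include d-separations, non-Shannon inequalities, and copy constructions. It defines a polyhedral cone, so the weights that it certifies form a polyhedron. If the system is sound, Corollary 1 shows that it misses some valid weights.

The scope of these conclusions is limited in three ways. The alphabets are finite but unbounded, and we make no claim for fixed alphabets. The lower bounds concern the joint information, and do not apply to inequalities bounded by $H(Y)$. Finally, we exclude exact rules but leave open how well an algorithm can approximate the sharp weights. It also remains open whether validity on an arbitrary DAG reduces to the validity of information inequalities, as it does on the graphs of Theorem 2.

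## Appendix A. Proofs of Lemma 2 and Proposition 1

**Proof of Lemma 2.** For $e\notin S$, Equation (2) gives

$$h(e|S)=D(\mu_e\|\pi_e)+I_\mu(X_e;X_S),$$

which is nonnegative and increases with $S$.

(i) Choose $k\in O_j$. Let $\mu_k$ be a point mass, let $\pi_k$ be a fair bit, and let the other coordinates be constant. Then $h(S)=\mathbb 1[k\in S]$, and (3) gives $\sum_{i:k\in O_i}w_i\le1$.

(ii) Let $e$ be the new element. The function

$$S\mapsto h(S|e)=\sum_x\mu_e(x)\,D(\mu_{S|X_e=x}\|\pi_S)$$

is an average of divergence functions on $\Omega$, so it satisfies (3). Hence

$$\sum_jw_jh(O_j|S_j\cup e)\le h(\Omega|e)\le h(\Omega\cup e).$$

(iii) For $j\in J$,

$$h(O_j\cup e|S_j)=h(O_j|S_j)+h(e|S_j\cup O_j)\le h(O_j|S_j)+h(e|\Omega).$$

The weighted sum is therefore at most $h(\Omega)+h(e|\Omega)=h(\Omega\cup e)$.

(iv) Apply (3) with the deleted coordinate constant under both $\mu$ and $\pi$. □

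**Proof of Proposition 1.** Draw $Y'$ from the conditional distribution of $Y$ given $(\mathbf A_{[n]},\mathbf Z)$, conditionally independently of $U_\Omega$. Then $(Y',\mathbf A_{[n]},\mathbf Z)$ and $(Y,\mathbf A_{[n]},\mathbf Z)$ have the same distribution. Define

$$h(S)=I(Y';U_S|\mathbf Z)=\sum_{y,z}\Pr(y,z)\,D\big(P_{U_S|Y'=y,\mathbf Z=z}\,\big\|\,P_{U_S|\mathbf Z=z}\big).$$

Each $P_{U_\Omega|\mathbf Z=z}$ is a product distribution. Thus $h$ is an average of divergence functions and satisfies (3).

The collection $\mathbf A_{[n]}$ is a function of $(U_\Omega,\mathbf Z)$, and $Y'\perp U_\Omega|\mathbf A_{[n]},\mathbf Z$. It follows that $h(\Omega)=I(Y;\mathbf A_{[n]}|\mathbf Z)$. For each group,

$$
\begin{aligned}
I(Y;\mathbf A_j|\mathbf Z)&\overset{(a)}{=}I(Y';\mathbf V_j|\mathbf B_j,\mathbf Z)\overset{(b)}{\le}I(Y';U_{O_j}|\mathbf B_j,\mathbf Z)\\
&\overset{(c)}{\le}I(Y';U_{O_j}|\mathbf B_j,U_{S_j},\mathbf Z)\overset{(d)}{=}h(O_j|S_j).
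\end{aligned}\tag{A1}
$$

Step (a) uses the equality of distributions, the chain rule, and $Y\perp\mathbf B_j|\mathbf Z$. Step (b) is data processing. Step (c) is Lemma 1(i), which applies because $U_{O_j}\perp(U_{S_j},\mathbf B_j)|\mathbf Z$. Step (d) holds because $\mathbf B_j$ is a function of $(U_{S_j},\mathbf Z)$. Multiplying by $w_j$, summing, and applying (3) completes the proof. □

## Appendix B. Proofs of Theorem 2 and Proposition 2

Both proofs use type classes to turn information quantities into probabilities of sets, as in [19]. Fix a divergence function $h$, defined by $\mu$ and $\pi$. Since $h$ is continuous in $\mu$ on the support of $\pi$, it suffices to verify (3) when $\mu$ has rational probabilities.

Let $N$ run through the multiples of their common denominator. Let $C$ be the set of configurations $u=(u_k)_{k\in\Omega}$, with each $u_k$ a sequence of length $N$, whose joint empirical distribution is $\mu$. The projection $C_S$ of $C$ on the coordinates $S$ is the type class of $\mu_S$. Define

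$$\theta=\pi^N(C),\qquad\rho_j=\frac{\pi^N_{S_j\cup O_j}(C_{S_j\cup O_j})}{\pi^N_{S_j}(C_{S_j})}.$$

Then $0<\theta\le\rho_j$. The standard estimate for type classes [20] (Theorem 11.1.4) gives

$$\log\frac1\theta=Nh(\Omega)+O(\log N),\qquad\log\frac1{\rho_j}=Nh(O_j|S_j)+O(\log N). \tag{A2}$$

Permutations of the $N$ positions act transitively on $C_{S_j}$ and preserve $\pi^N$. Hence, for $U_{O_j}$ with distribution $\pi^N_{O_j}$,

$$\Pr\big[(b,U_{O_j})\in C_{S_j\cup O_j}\big]=\begin{cases}\rho_j&\text{if }b\in C_{S_j},\\0&\text{otherwise.}\end{cases}\tag{A3}$$

**Proof of Theorem 2.** *Admissible weights are valid.* Write each observable variable as a function of its parents and an independent noise variable, which can be taken finite. Absorb the noise of all the $B_j$ into $U_0$, and the noise of $V_j$ into $L_j$. The hidden variables remain mutually independent, and $Y\perp B_j$.

The hypotheses of Proposition 1 now hold with $\mathbf Z=\varnothing$, for the pattern in which $U_0$ is added to every $S_j$ and $L_j$ is added to $O_j$. By Lemma 2(i), each $w_j\le1$. By Lemma 2(iii) and (ii), $w$ is admissible for this larger pattern. Proposition 1 gives (1).

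*Valid weights are admissible.* Put $\eta=1/N$ and take $0<\tau<1$. Choose the hidden variables independently as follows:

- $U_k$ has distribution $\pi_k^N$, for $k\in\Omega$.
- $U_0=(F,\widetilde U)$, where $F$ is Bernoulli$(\eta)$ and, independently, $\widetilde U$ has distribution $\pi^N(\cdot\,|\,C)$.
- Each $L_j$ is Bernoulli$(\theta)$.

Define the observable variables by

$$
B_j=\begin{cases}U_{S_j}&\text{if }F=1,\\ \widetilde U_{S_j}&\text{if }F=0,\end{cases}\qquad
V_j=\max\Big\{L_j,\ \mathbb 1\big[(B_j,U_{O_j})\in C_{S_j\cup O_j}\big]\Big\},\qquad Y=\xi\prod_{j=1}^nL_j,
$$

where $\xi$ is local Bernoulli$(\tau)$ noise. This model factorizes according to $G(\mathcal S)$, and $Y$ and the $V_j$ are binary.

Write $B=(B_j)_j$ and $V=(V_j)_j$. Let $p$ be the distribution of $(B,V)$, and $q$ its distribution given $Y=1$. Let $p_j$ and $q_j$ be their marginals on group $j$. Under $q$, we have $V=\mathbf 1$, and $B$ has the same distribution as under $p$.

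Neither $p$ nor $q$ depends on $\tau$. Divide (1) by $\Pr(Y=1)=\tau\theta^n$ and let $\tau\to0$. Lemma 1(ii) gives

$$\sum_jw_jD(q_j\|p_j)\le D(q\|p). \tag{A4}$$

We first bound the left side from below. The pair $(U_{O_j},L_j)$ is independent of $B_j$, because $S_j\cap O_j=\varnothing$. By (A3), every value $b$ of positive probability satisfies

$$\Pr(V_j=1|B_j=b)\le\theta+\rho_j\le2\rho_j.$$

Therefore

$$D(q_j\|p_j)=\mathbb E\log\frac1{\Pr(V_j=1|B_j)}\ge\log\frac1{\rho_j}-1. \tag{A5}$$

We now bound the right side from above. Let $\nu_0$ and $\nu_1$ be the distributions of $B$ given $F=0$ and $F=1$, so that $p(b)=(1-\eta)\nu_0(b)+\eta\nu_1(b)$. We have

$$p(b,\mathbf 1)\ge\eta\,\theta\,\nu_0(b),\qquad p(b,\mathbf 1)\ge\theta^np(b). \tag{A6}$$

For the first bound, consider the event that $F=1$ and $U_\Omega\in C$. It has probability $\eta\theta$, and on it every $V_j$ equals one. Given this event, $U_\Omega$ has the distribution of $\widetilde U$, so $B$ has distribution $\nu_0$. For the second bound, consider the event that all $L_j=1$, which is independent of $B$.

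It follows that

$$
\begin{aligned}
D(q\|p)&=\sum_bp(b)\log\frac{p(b)}{p(b,\mathbf 1)}\\
&\overset{(a)}{\le}\sum_b\nu_0(b)\log\frac{p(b)}{p(b,\mathbf 1)}+\eta\sum_b\nu_1(b)\log\frac{p(b)}{p(b,\mathbf 1)}\\
&\overset{(b)}{\le}\sum_b\nu_0(b)\log\frac{p(b)}{\eta\theta\,\nu_0(b)}+\eta n\log\frac1\theta\\
&\overset{(c)}{\le}\Big(1+\frac nN\Big)\log\frac1\theta+\log N.
\end{aligned}\tag{A7}
$$

Step (a) drops the factor $1-\eta$ from a nonnegative sum. Step (b) applies the two bounds in (A6). Step (c) uses $\eta=1/N$ and the nonnegativity of the relative entropy between $\nu_0$ and the distribution of $B$.

Inserting (A5) and (A7) in (A4), and using (A2), we obtain

$$N\sum_jw_jh(O_j|S_j)\le Nh(\Omega)+O(\log N).$$

Dividing by $N$ and letting $N\to\infty$ proves (3). Only models with binary $Y$ and $V_j$ were used, which proves the last assertion of the theorem. □

**Proof of Proposition 2.** By Theorem 2, we can replace validity by admissibility.

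Suppose that $w$ is admissible, and take an index code. Let $\pi$ be uniform on $\prod_j\mathcal M_j$, and let $\mu$ be uniform on a largest fiber of $\phi$. Then $h([n])\le\log\Lambda$. Under $\mu$, the message $X_j$ is determined by $X_{S_j}$, so $h(j|S_j)=\log|\mathcal M_j|$. Inequality (3) is then enough to give the required bound.

Conversely, suppose that the bound holds for all index codes. We construct a code from $C$, using the covering by translates of [21]. Put $M_j=\lceil1/(2n\rho_j)\rceil$. For each $j$ and each $x\in\mathbb Z_{M_j}$, draw $u_j(x)$ independently from $\pi_j^N$.

Call a tuple $x\in\prod_j\mathbb Z_{M_j}$ *good* if both of the following hold:

- $(u_j(x_j))_j\in C$;
- there are no $j$ and $x'\ne x_j$ with $\big((u_k(x_k))_{k\in S_j},u_j(x')\big)\in C_{S_j\cup j}$.

By (A3) and a union bound, each tuple is good with probability at least

$$\theta\Big(1-\sum_j(M_j-1)\rho_j\Big)\ge\theta/2.$$

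Fix a draw for which the set $\Gamma$ of good tuples has density at least $\theta/2$. Two good tuples that agree on $S_j$ must agree at $j$, and the same holds within any translate of $\Gamma$.

Take $\Lambda=\lfloor(2/\theta)\ln\prod_jM_j\rfloor+1$ independent uniform translates of $\Gamma$. The expected number of uncovered tuples is at most $e^{-\Lambda\theta/2}\prod_jM_j<1$, so some choice covers all tuples. Letting $\phi(x)$ name a translate that contains $x$ defines an index code.

By (A2), $\log M_j=Nh(j|S_j)+O(\log N)$ and $\log\Lambda\le Nh([n])+O(\log N)$. Applying the assumed bound and letting $N\to\infty$ gives (3). □

## Appendix C. Proofs of Corollaries 1 and 2

**Lemma A1.** *(Data with prescribed information values): Consider $G_{P,Q}$ and integers $0\le r_j\le r_0$, for $j\in[n]$. One can construct a rational probability table for the observable variables with $I(Y;\mathbf A_j)=r_j$ and $I(Y;\mathbf A_{[n]})=r_0$ that fulfills the entropy bound and all independencies following from d-separation.*

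**Proof.** Let every $B_j$ be constant, and let $Y$ consist of $nr_0$ independent fair bits. Let $V_j$ contain the first $r_j$ of these bits. With $s=\max_{j\in[n]}r_j$, append to $V_1$ an independent uniform key of $r_0-s$ bits. Append to $V_2$ the bitwise sum modulo 2 of this key and bits $s+1,\dots,r_0$ of $Y$. This gives the stated information values and the entropy bound.

Any two of $Y,V_1,\dots,V_n$ have a common hidden parent. Hence, whenever two sets of observable variables are d-separated by a third, one of the two consists only of variables $B_j$. These are constant, so the independence holds. □

**Proof of Corollary 1.** Suppose that $\mathcal W(G_4)$ is a polyhedron. By Theorem 3 with $\alpha_T=1+c_T$, the valid balanced inequalities with $|c_T|\le1$ form a polytope. The cone of all valid balanced inequalities is generated by this polytope, so it is polyhedral. By Theorem 1(i), adding the four generators $H(X_k|X_{[4]\setminus k})\ge0$ gives the cone of all valid inequalities. That cone would then be polyhedral, contradicting Theorem 1(ii).

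For the second assertion, define

$$R=\{r\in[0,1]^n:\ w\cdot r\le1\text{ for all }w\in\mathcal W(G_4)\}.$$

Every model of $G_4$ with $I(Y;\mathbf A_{[n]})>0$ gives a point of $R$, with coordinates $I(Y;\mathbf A_j)/I(Y;\mathbf A_{[n]})$. The remaining models satisfy (1) trivially. Hence

$$\mathcal W(G_4)=\{w\ge0:\ w\cdot r\le1\text{ for all }r\in R\},$$

and so $R$ is not a polytope.

A finite list of valid inequalities cuts out of $[0,1]^n$ a full-dimensional polytope $R'\supsetneq R$. Since $R$ is closed, $R'\setminus R$ contains a rational point. Clearing its denominators and applying Lemma A1 gives the required distribution. □

**Proof of Corollary 2.** (i) Take an information inequality with integer coefficients. If some $\sigma_k$ is negative, it is invalid. Otherwise, Theorem 1(i) gives an equivalent balanced inequality with integer coefficients. Write it in the form (7) with $d\ge4$ and all $\alpha_t=1$. By Theorem 3, it is valid exactly when the common weight $1/d$ is valid for $G_{P,Q}$. A decision procedure would therefore contradict Theorem 1(iv).

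(ii) We reduce from Theorem 1(iii). Let $g$ be an integer-valued function on the subsets of $[m]$. We may assume that $m\ge3$, by adding elements on which $g$ does not depend. We may also assume that $g(\varnothing)=0$ and that $g$ is monotone and submodular, since these necessary conditions can be checked.

The function $h(S)=\sum_{k\in S}g(k)-g(S)$ is then nonnegative and monotone. Apply Lemma A1 to $G_m$ to obtain a table with

$$I(Y;\mathbf A_T^+)=h(T),\qquad I(Y;\mathbf A_T^-)=h([m])-h(T),\qquad I(Y;\mathbf A_{[n]})=h([m]).$$

Suppose first that $g$ is almost entropic. Then $h$ is a limit of divergence functions $S\mapsto D(\mu_S\|\prod_{k\in S}\mu_k)$. By Theorem 2 and Lemma 2(iv), every valid $w$ is admissible for the base pattern. Passing to the limit in (3) shows that the table fulfills every valid inequality (1).

Suppose now that $g$ is not almost entropic. Separating $g$ from the closed convex cone of almost entropic functions gives a valid information inequality that $g$ violates. Since $g$ is monotone, it also violates the valid balanced inequality supplied by Theorem 1(i). Let $c$ be the coefficients of the latter, scaled so that $|c_T|\le1$.

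By Theorem 3, (6) is valid for $G_m$ with $\alpha_T=1+c_T$. On our table, its left side exceeds its right side by

$$\frac1d\sum_Tc_Th(T)=-\frac1d\sum_Tc_Tg(T)>0.$$

Thus the table fulfills all valid inequalities (1) if and only if $g$ is almost entropic. □
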